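# A NOTE ON REDUCING THE COLLAPSING KNAPSACK PROBLEM WITH A SMALLER CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We study reductions of the collapsing knapsack problem to a single 0–1 knapsack problem. Let $b(k)$ be the capacity for $k$ items, and $m$ the largest number of items that can be packed. The reduction of Iida and Uno produces a capacity of order $m\,b(1)$. We give a reduction that profits from the collapse of $b(\cdot)$, at the price of more items and larger profits. For instance, if $b(k)\le b(1)k^{-\theta}$ with $0\le\theta\le1$ and $b(1)\ge 20m^3$, the capacity and all weights are $O(m^{1-\theta/2}b(1))$, a gain of order up to $\sqrt m$. When $b(1)$ is also polynomially bounded in $m$, we prove that this order is optimal in the worst case among reductions that encode the feasible solutions independently of the profits, whatever the number of items they use.

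## 1. Introduction

The 0–1 knapsack problem (KP) asks for a most profitable set of items whose weight stays within a fixed capacity. In the Collapsing 0–1 Knapsack Problem (CKP) of Posner and Guignard [9], the capacity shrinks as more items are chosen. With $N:=\{1,\dots,n\}$, the problem reads

$$\begin{aligned}\text{(CKP)}\quad&\text{maximize}&&\sum_{i\in N}c_ix_i\\ &\text{subject to}&&\sum_{i\in N}a_ix_i\le b\Big(\sum_{i\in N}x_i\Big),\qquad x_i\in\{0,1\},\ i\in N.\end{aligned}$$

The profits $c_i$ and weights $a_i$ are positive integers, and $b(1)\ge\dots\ge b(n)\ge0$ are integers. We identify a solution with a set $S\subseteq N$ and write $a(S)$ for its weight. We assume that some item fits on its own, and let $m\le n$ be an upper bound on the size of a feasible set.

Pferschy, Pisinger and Woeginger [8] reduced CKP to a KP of capacity $3n\sum_i a_i$. Iida and Uno [7] lowered the capacity to

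$$(2m-1)\max\{b(1)-a_1-a_2+1,\,0\}+b(1)+b(2)+1,\tag{1.1}$$

where $a_1,a_2$ are the two least weights. This is $\Theta(m\,b(1))$ as soon as four items can be packed. They call their coefficients the smallest possible, and their argument concerns the parameters in one prescribed form of coefficients. Later, Iida [6] used CKP to transform cardinality constrained problems into KP, and Della Croce et al. [3] solved CKP through a new integer programming model. We know of no reduction that improves the order of (1.1).

In Section 2 we leave the prescribed form and obtain a smaller capacity. In Section 3 we prove a lower bound for a class of reductions, called encodings below, which covers the weights and capacities of [7], [8] and Section 2. The two bounds meet for instances with $b(k)\le\beta(k)$, where $\beta(k)$ is nonincreasing, $k\beta(k)$ is nondecreasing, and $\beta$ lies between $20m^2$ and a polynomial in $m$. For such instances the worst-case capacity has order $m\,\beta(\lceil\sqrt m\,\rceil)$, in place of $m\,\beta(1)$.

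## 2. A Reduction with a Smaller Capacity

We first fix the class of reductions. Consider a KP with positive integer weights, capacity $B$, and integer profits, which we call *base profits*. Some of its items carry a *label* from $N$, and several may carry the same label. We call this KP an *encoding* of $(a,b)$ if the following two points hold:

1. In every optimal packing, the labels are distinct and form a feasible set of CKP.
2. Every inclusionwise maximal feasible set of CKP is the set of labels of some optimal packing.

An encoding yields a reduction for every $c$. Multiply all base profits by $M$, and then add $c_i$ to each item labelled $i$, where $M$ exceeds the total amount added. An optimal packing of the resulting KP is also optimal for the base profits. By the two points, its labels form an optimal solution of CKP.

The reductions in [7, 8] have one *small item* for each $i\in N$ and one *large item* for each cardinality $k$. Their weights and capacities give encodings, with base profit $1$ for a small item and $n+1-k$ for the $k$th large item.

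**Theorem 1.** *Let $K$ be a power of $4$ with $4\le K\le\sqrt m$, and let $U:=\max_{k<K}k\,b(k)$. In polynomial time one can construct an encoding with $O(n\log K+\log(b(K)+1))$ items, whose weights are at most its capacity*

$$B=O\big(KU+m\,b(K)+Km^2\big).$$

We represent sets of at least $K$ items much as in [7, 8], but with a shift of the weights that need not reach $b(1)$. For smaller sets we split each weight into a quotient and a remainder, with a divisor depending on the size of the set. Each item thus has several copies, and the base profits must keep different representations from being mixed.

The large items are taken from [8]. Splitting numbers and enumerating carries is a standard device; see [2]. We separate the representations by convexity, as average-free sets do in [1], and our use of two slopes recalls the functions of Gomory and Johnson [5].

First, we choose the parameters. Let $L$ be the least multiple of $2K$ with $L\ge m$, so that $L\le 3m/2$. Let $\rho$ be the least positive integer with $L^2\rho\ge U$ and $KL\rho\ge b(K)$. Put $H:=L\rho$ and $R:=KH$. Then

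$$U\le LH,\qquad b(K)\le R,\qquad LR\le KU+L\,b(K)+KL^2.\tag{2.1}$$

A *level* is an integer $e\ge0$ with $4^e<K$. For each level define the integers

$$\rho_e:=4^e\rho,\qquad t_e:=L/4^e,\qquad D_e:=H/(8\cdot4^e).$$

Note that $\rho_et_e=H$. A cardinality $k<K$ belongs to level $e$ if $4^e\le k<4^{e+1}$. For such $k$, with $h_k:=\lfloor b(k)/D_e\rfloor$, we have

$$kD_e<H/2,\qquad kt_e<4L,\qquad h_k\le 8U/H\le 8L.\tag{2.2}$$

Next, we describe each small item by four nonnegative integers $(T,r,s,v)$. Copies of item $i$ have label $i$, and the other items have no label.

| small item | $T$ | $r$ | $s$ | $v$ |
|---|---|---|---|---|
| copy of $i$ at level $e$ | $t_e+\lfloor a_i/D_e\rfloor$ | $\rho_eT+H$ | $a_i \bmod D_e$ | $0$ |
| fillers at level $e$ | each integer in $[4t_e,8L]$ | $\rho_eT$ | $0$ | $0$ |
| plain copy of $i$, if $a_i\le b(K)$ | $1$ | $0$ | $0$ | $a_i$ |
| slack items | $0$ | $0$ | $0$ | each $2^j\le b(K)$, $j\ge0$ |

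The weight $\alpha$ and the base profit $g$ are

$$\alpha:=12RT+r+s-v,\qquad g:=80RT+\pi-10v.\tag{2.3}$$

Here $\pi:=2^{-e}(3\rho_eT+2r)$ at level $e$, and $\pi:=0$ for plain copies and slack items. In all cases $0\le\pi\le5r$. Negative and fractional coefficients will be removed at the end.

We also define *targets*, from which the large items will be made. For each $k$ with $K\le k\le m$ there is a plain target $(T^*,r^*,s^*,v^*):=(k,0,0,b(k))$. For each $k$ of level $e$ and each integer $h\ge0$ with $h_k-k-4t_e\le h\le h_k$, there is a target $(k,h)$ at level $e$, given by

$$T^*:=kt_e+h,\quad r^*:=\rho_eT^*+kH,\quad s^*:=\min\{b(k)-D_eh,\ H/2-1\},\quad v^*:=0.$$

The numbers $\pi^*,\alpha^*,g^*$ of a target are defined as for items, with $\pi^*:=0$ for a plain target. By (2.1), (2.2) and $\rho_e\le K\rho/4$, every target satisfies

$$T^*\le12L,\qquad r^*+s^*+v^*<4R.\tag{2.4}$$

**Lemma 1.** *For any target, a set $Z$ of small items of weight at most $\alpha^*$ has base profit at most $g^*$. If it attains $g^*$, its labels are distinct and form a feasible set. Conversely, every nonempty feasible set arises in this way from some target.*

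*Proof.* Let $T,r,s,v,\pi,g$ denote the sums over $Z$. The condition on the weight is

$$r+s-v\le12R(T^*-T)+r^*+s^*-v^*.\tag{2.5}$$

*Case 1: $T=T^*+j$ with $j\ge1$.* From $\pi-10v\le10(r-v)$, (2.5) and (2.4) we get
$$g-g^*\le-40Rj+10(r^*+s^*)<0.$$

*Case 2: $T=T^*-j$ with $j\ge1$.* From $\pi-10v\le5(r-v)$ we get in the same way
$$g-g^*\le-20Rj+5(r^*+s^*+v^*)<0.$$

*Case 3: $T=T^*$ and the target is plain.* By (2.5), $r\le v-v^*$. Hence
$$g-g^*=\pi-10(v-v^*)\le-5(v-v^*)\le0.$$
Equality forces $v=b(k)$ and $r=0$. Then $Z$ consists of slack items and exactly $k$ plain copies, whose labels have total weight at most $b(k)$.

*Case 4: $T=T^*$ and the target is $(k,h)$ at level $f$.* Define the *deficit* of an item as its value of $3\rho_fT+2r-2^f\pi$. The deficit is $0$ for items at level $f$ and for slack items, and is $3\rho_f$ for a plain copy.

An item at a level $e\ne f$ has deficit at least $H$. To see this, let $\lambda:=2^{f-e}$ and let $y$ be the item's value of $\rho_eT$. Either $\lambda\ge2$ or $\lambda\le1/2$. For a copy we have $y\ge H$, and the deficit is
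$$(\lambda-1)\big((3\lambda-2)y-2H\big)\ge H.$$
For a filler we have $y\ge4H$, and the deficit is $(\lambda-1)(3\lambda-2)y\ge y/4\ge H$.

Let $\Phi$ be the total deficit of $Z$, and let $x:=r-r^*$. By (2.3) and (2.5),

$$2^f(g-g^*)\le2x-\Phi-10v,\qquad x<H/2+v.\tag{2.6}$$

If $Z$ has an item at a level other than $f$, then $\Phi\ge H$ and so $g<g^*$. Otherwise let $Z$ have $j$ copies at level $f$ and $j_0$ plain copies. Then
$$x=(j-k)H-\rho_fj_0,\qquad\Phi=3\rho_fj_0.$$
If $j>k$, then $\Phi\ge3(H-x)$, and (2.6) gives $2^f(g-g^*)\le5x-3H-10v<0$. If $j\le k$, then
$$2^f(g-g^*)\le2(j-k)H-5\rho_fj_0-10v\le0,$$
and equality requires $j=k$ and $j_0=v=0$. In that event the labels form a set $S$ of $k$ distinct items. From $T=T^*$ we have $\sum_{i\in S}\lfloor a_i/D_f\rfloor\le h$, and from (2.5) we have $s\le s^*$. Therefore $a(S)\le D_fh+s^*\le b(k)$.

For the converse, let $S$ be feasible with $|S|=k\ge1$. If $k\ge K$, take the plain target $k$, the plain copies of $S$, and slack items whose values $v$ sum to $b(k)-a(S)$.

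If $k$ belongs to level $e$, take the copies of $S$ at level $e$, and put $h':=\sum_{i\in S}\lfloor a_i/D_e\rfloor\le h_k$. Their remainders sum to $s<kD_e<H/2$. If $h'\ge h_k-k-4t_e$, use the target $(k,h')$. Otherwise use the target $(k,h_k-k)$ and add the filler at level $e$ with $T=h_k-k-h'\in[4t_e,8L]$. Either way $T=T^*$, $r=r^*$, $s\le s^*$ and $v=0$. So the weight is at most $\alpha^*$ and the base profit is $g^*$. ∎

*Proof of Theorem 1.* Complement the variables of the slack items. Each then has weight $2^j$ and base profit $10\cdot2^j$. Lemma 1 remains true once we add $\sigma$ to every $\alpha^*$ and $10\sigma$ to every $g^*$, where $\sigma\le2R$ is the sum of these powers of two. Now $0<g\le10\alpha$ for all small items and all targets.

Put $B:=2\max\alpha^*+1$. By (2.4), $B\le289LR$, and (2.1) gives the claimed bound. For each target add an unlabelled large item of weight $B-\alpha^*$ and base profit $10B+1-g^*$.

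No two large items fit together, and a packing without one has base profit at most $10B$. By Lemma 1 the optimal value is therefore $10B+1$, and both points in the definition of an encoding hold. We discard items heavier than $B$, and multiply all base profits by $\sqrt K$ to make them integers.

Level $e$ has $n$ copies, at most $8L$ fillers, and at most $4^{e+1}(4^{e+1}+4t_e)\le K^2+16L=O(m)$ targets. There are also at most $n$ plain copies, at most $m$ plain targets, and $O(\log(b(K)+1))$ slack items. This gives the number of items, and all coefficients come from explicit formulas. ∎

The profits of the final KP are $O(B\sqrt K\log K\sum_ic_i)$. This is larger than the $O(n\sum_ic_i)$ of [7], so the gain concerns the weights and the capacity only.

## 3. A Lower Bound on the Capacity

The next theorem restricts neither the number of items of an encoding nor the form of its coefficients.

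**Theorem 2.** *For every positive integer $d$ there is $\varepsilon>0$ with the following property. Let $k_2\ge k_1\ge1/\varepsilon$ be integers, and let $20k_2^2\le\beta_2\le\beta_1\le k_1^d$. Then there is an instance $(a,b)$ with $k_2^{O(d)}$ items, satisfying $b(1)\le\beta_1$, $b(k_1+1)\le\beta_2$ and $b(k_2+1)=0$, every encoding of which has*

$$B\ge\varepsilon\min\{k_1^2\beta_1,\ k_2\beta_1,\ k_1k_2\beta_2\}.$$

The proof starts with an exchange argument of the fooling set type (see, e.g., [4]), which shows that two kinds of packings must avoid each other's subset sums. We then show that a small capacity forces a linear pattern into the subset sums of each kind. Last, we show that the two patterns meet.

First, we build a *gadget* from positive integers $\tau$ and $u$. Put $h:=10\tau$, $\Delta:=hu$ and $\delta:=\Delta-1$, and assume $u\le h^{d-1}$. The gadget has $d$ blocks, numbered $i=0,\dots,d-1$. With $\mu_i:=\min\{h^i,u\}$, block $i$ has $3h$ items, of weights
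$$\Delta+x\mu_i,\qquad x=0,\dots,3h-1.$$
All these weights lie in $[\Delta,4\Delta)$. A subset is *thin* if it has at most $h$ items in each block. A *bundle of offset $w$*, where $0\le w\le\delta$, consists of two items from each block and has weight $2d\Delta+2h\sum_i\mu_i+w$. We use the following fact repeatedly.

$(*)$ *If fewer than $h$ items of each block are forbidden, the other items contain a bundle of any prescribed offset.*

Indeed, $\mu_0=1$, $\mu_{d-1}=u$ and $\mu_{i+1}\le h\mu_i$, so greedy division gives $w=\sum_iw_i\mu_i$ with $0\le w_i<h$. In block $i$, the $h$ index pairs $\{x,\,2h+w_i-x\}$ with $0\le x<h$ are disjoint. One of them has no forbidden item.

Now take two gadgets $X$ and $Y$, whose parameters carry the subscripts $1$ and $2$:

$$\tau_1:=\Big\lfloor\frac{k_1}{60d}\Big\rfloor,\quad \tau_2:=\Big\lfloor\frac{k_2}{30d}\Big\rfloor,\quad u_1:=\Big\lfloor\frac{\beta_1}{12dh_1^2}\Big\rfloor,\quad u_2:=\Big\lfloor\frac{\beta_2}{150dh_2^2}\Big\rfloor.$$

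For $k_1$ large in terms of $d$, the hypotheses give $1\le u_i\le h_i^{d-1}$. We have $|X|\le k_1$, $|Y|\le k_2$, $a(X)\le\beta_1$ and $a(Y)\le\beta_2$. Moreover $h_2\ge2h_1$ and $h_1\Delta_1\ge\beta_1/(24d)>6h_2\Delta_2$, whence

$$2dh_1\Delta_1>a(Y),\qquad 2dh_2>|X|.\tag{3.1}$$

Put
$$B_0:=\tfrac18\min\{\tau_1^3\delta_1,\ \tau_1\tau_2\delta_1,\ \tau_1\tau_2^2\delta_2\}.$$
For fixed $d$ we have $\tau_i=\Theta(k_i)$ and $\tau_i\delta_i=\Theta(\beta_i)$. Thus $B_0$ has the order of the minimum in Theorem 2.

The instance consists of $\lfloor B_0\rfloor+1$ disjoint *replicas* of $X$ and equally many of $Y$. Its capacity function is

$$b(j):=\begin{cases}a(X)&\text{for } j\le|X|,\\ a(Y)&\text{for }|X|<j\le|Y|,\\ 0&\text{for } j>|Y|.\end{cases}$$

Suppose that it has an encoding with $B\le B_0$. Each replica is a maximal feasible set, so we may fix an optimal packing having it as the set of labels. For a subset $P$ of the replica, let $\alpha(P)\le B$ be the weight of the items of that packing with labels in $P$.

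**Lemma 2.** *If $P$ and $P'$ are thin subsets of different replicas and $\alpha(P)=\alpha(P')$, then $|P|=|P'|$ and $a(P)=a(P')$.*

*Proof.* Exchange the items labelled by $P$ and $P'$ between the two packings. Both weights are unchanged, and so is the sum of the two base profits. Hence both packings remain optimal. In particular $S:=(Z\setminus P)\cup P'$ is feasible, where $Z$ is the replica containing $P$.

By (3.1), $a(S)>a(Y)$ if $Z$ is a replica of $X$, and $|S|>|X|$ if $Z$ is a replica of $Y$. In both cases feasibility forces $|S|\le|Z|$ and $a(S)\le a(Z)$. Thus $|P'|\le|P|$ and $a(P')\le a(P)$. The reverse inequalities follow by symmetry. ∎

Call a value in $\{1,\dots,B\}$ *private* to a replica if it is $\alpha(P)$ for a thin subset $P$ of that replica and of no other. There are more than $B$ replicas of each kind, so one of each kind has no private value. From now on $X$ and $Y$ denote these two. Comparing with another replica by Lemma 2, we obtain:

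$(**)$ *For thin subsets $P$ of $X$, the value $\alpha(P)$ determines $|P|$ and $a(P)$. The same holds for $Y$.*

**Lemma 3.** *For each of $X$ and $Y$, with its own $\tau$ and $\delta$, there are positive integers $p,q$ such that the numbers*

$$tp+wq\qquad(t,w\text{ integers},\ 0\le t\le\tau,\ 0\le w\le t\delta)\tag{3.2}$$

*are pairwise distinct, and each equals $\alpha(P)$ for a thin subset $P$.*

*Proof.* In both cases $B\le\tau^3\delta/8$. Call two disjoint sets a *bad pair* if they have the same size and the same weight $a$, have different values of $\alpha$, and each has at most four items per block.

Suppose there are $\tau$ mutually disjoint bad pairs. They occupy at most $8\tau$ items per block. For every $(t,w)$ as in (3.2), $(*)$ supplies $t$ further disjoint bundles of total offset $w$. Adding one side of each bad pair gives a thin set. Switching the pairs one by one, from the side with smaller $\alpha$ to the other, we obtain $\tau+1$ different positive values of $\alpha$. By $(**)$, different $(t,w)$ give different values. Hence $B\ge(\tau+1)\sum_{t=0}^{\tau}(t\delta+1)>\tau^3\delta/2$, a contradiction.

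Remove a maximal family of mutually disjoint bad pairs. This removes at most $8\tau-8$ items per block, and no bad pair remains. Two remaining bundles of the same offset $w$ have the same value of $\alpha$, because $(*)$ gives a third remaining one disjoint from both. Call this value $F(w)$.

For $0<w<\delta$, $(*)$ also gives four disjoint remaining bundles of offsets $w-1,w+1,w,w$. Hence $F(w-1)+F(w+1)=2F(w)$, and $F$ is affine. It is positive, and by $(**)$ it is not constant.

Let $p:=\min F$ and let $q$ be the absolute value of the slope. By $(*)$ we can choose up to $\tau$ disjoint remaining bundles with arbitrary offsets. Their unions are thin and realize all the numbers (3.2). These numbers are distinct by $(**)$. ∎

*Proof of Theorem 2.* Let $\Sigma_1$ and $\Sigma_2$ be the sets (3.2) for $X$ and $Y$, with parameters $p_i,q_i$. Every item of $X$ is heavier than every item of $Y$, since $\Delta_1>6\Delta_2$. So by Lemma 2 the sets $\Sigma_1$ and $\Sigma_2$ have no common positive element. We reach a contradiction by finding one.

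Their largest elements give $\tau_i(p_i+q_i\delta_i)\le B$. In particular $q_1\le B/(\tau_1\delta_1)\le\tau_2/8$. Put
$$Q:=p_2+q_2\delta_2,\qquad Q':=Q-q_2,\qquad G:=\gcd(Q,Q')=\gcd(p_2,q_2).$$
The set $\Sigma_2$ contains $xQ+yQ'$ for all integers $x,y\ge0$ with $x+y\le\tau_2$. It has more than $\tau_2^2\delta_2/2$ positive elements, all multiples of $G$ and at most $\tau_2Q$. Therefore $G\le2Q/(\tau_2\delta_2)$.

Let $J:=\tau_1\tau_2Q/(2B)$. Then $J\le\tau_1/2$ and $J/G\ge\tau_1\tau_2^2\delta_2/(4B)\ge1$. So there is a multiple $t$ of $G$ with $J/2\le t\le J$. It satisfies

$$t\delta_1\ge\frac{\tau_1\tau_2\delta_1}{4B}\,Q\ge2Q,\qquad t(p_1+q_1\delta_1)\le\frac{JB}{\tau_1}=\frac{\tau_2Q}{2}.\tag{3.3}$$

Since $G$ divides $t$, the equation
$$tp_1+wq_1=xQ+yQ'$$
has an integer solution with $w=0$. We may add any multiple of $(Q',q_1)$ to $(w,y)$, and then any multiple of $(Q,q_1)$ to $(w,x)$. So there is a solution with $0\le y<q_1$ and $Q\le w<2Q$.

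By (3.3), the left side is a positive element of $\Sigma_1$ and is at most $\tau_2Q/2$. It also exceeds $Qq_1>yQ'$. Hence $0<x\le\tau_2/2$ and $x+y\le\tau_2$, so the right side belongs to $\Sigma_2$. This contradiction proves $B>B_0$. ∎

Together the two theorems determine the order of the capacity.

**Corollary.** *Fix $d$ and let $m$ be sufficiently large. Let $\beta$ be a nonincreasing function on $\{1,\dots,m\}$ such that $k\beta(k)$ is nondecreasing, $\beta(m)\ge20m^2$ and $\beta(1)\le m^d$. Consider the instances in which at most $m$ items can be packed and $b(k)\le\beta(k)$ for $k\le m$. The least capacity of an encoding is, in the worst case over these instances,*

$$\Theta\big(m\,\beta(\lceil\sqrt m\,\rceil)\big).$$

*Only the constant in the lower bound depends on $d$.*

*Proof.* Let $k:=\lceil\sqrt m\,\rceil$. Apply Theorem 1 with $\sqrt m/4<K\le\sqrt m$. Then $U\le K\beta(K)$, $\beta(K)\le4\beta(k)$ and $Km^2\le m\beta(k)$, which gives the upper bound.

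For the lower bound apply Theorem 2 with exponent $2d$, $k_1=k$, $k_2=m$, $\beta_1=\beta(k)$ and $\beta_2=\beta(m)$. Since $k^2\ge m$ and $m\beta(m)\ge k\beta(k)$, each of the three terms is at least $m\beta(k)$. ∎

The lower bound concerns encodings. It does not apply to reductions that choose the weights after inspecting the profits.

**Example.** Let $20m^3\le b(1)\le m^d$, and let the largest feasible set have exactly $m$ items. Suppose $b(k)\le b(1)k^{-\theta}$ with $0\le\theta\le1$. Then (1.1) is $\Theta(m\,b(1))$, whereas Theorem 1 gives $O(m^{1-\theta/2}b(1))$. By the Corollary, this order is optimal for encodings in the worst case. So the order of (1.1) is the right one for $\theta=0$, and is too large by a factor $m^{\theta/2}$ for every $\theta>0$.

A faster collapse gains more. If $b(k)\le b(1)\max\{2^{1-k},1/m\}$, let $K$ be the least power of $4$ with $K\ge1+\log_2m$. Then $U\le b(1)$ and $b(K)\le b(1)/m$, so the capacity is $O(b(1)\log m)$. We do not know the optimal order for every bound $\beta(k)$ that falls faster than $1/k$.

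To close, we compare the reductions by the measure used in [7], the number of items times the capacity, which bounds the time of dynamic programming on the resulting KP. For the power laws of the Example it drops from $\Theta(nm\,b(1))$ to $O(nm^{1-\theta/2}b(1)\log m)$. This comparison is asymptotic, since our constants are large, and we claim no advantage over algorithms designed directly for CKP.
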